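# Limits of universal source coding for minimum bitrate linear-quadratic control with an unknown noise law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuvelier, Tanaka, and Heath used a tail bound to motivate universal coding of the dithered quantizer in a minimum bitrate LQG loop. We ask how closely a universal code can approach the entropy of the quantizer outputs given the dither and the past. The plant and the noise covariance are known. The noise is IID and $\sigma$-subgaussian but otherwise unknown, and redundancy is measured in ideal (unrounded) codeword lengths. Let $d=\sum k(k+1)/2$, summed over the sizes $k$ of the plant's Jordan blocks on the unit circle. If $d\ge1$ and $\sigma$ is large enough, every code has worst-case redundancy $\Omega(T^{d/(d+1)})$ over $T$ steps. If all poles lie on the unit circle, this is tight up to logarithmic factors. For a plant with poles outside the unit circle, a known initial state, and large enough $\sigma$, the minimax redundancy per step converges to $\sum_{|\lambda|>1}\log|\lambda|$. With a nonsingular initial covariance, it converges to zero for every plant.

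## I. Introduction

In minimum bitrate LQG control, a sensor quantizes a Kalman innovation with a dithered quantizer and sends the result through a lossless code. Cuvelier, Tanaka, and Heath [1] proposed to learn this code online. They showed that the limiting law of the outputs lies in an exponential or power-law envelope class, for which good universal codes are known. Their tail estimate uses the noise law only through a subgaussian bound.

The codes in [1] aim at the marginal entropy of the output. The decoder also knows the dither and all past outputs, so the best possible target is the entropy conditioned on both. We study how far the universal approach can be pushed toward that target. The obstruction we find comes from the open-loop poles, and it persists when the outputs take only finitely many values.

### A. Literature Review

Rate-cost tradeoffs for a known model are studied in [2]–[5]. Han, Kostina, and Hassibi [6] treat unknown system matrices and count the bits needed for online LQR. Coding a dithered quantizer conditionally on its dither goes back to Ziv [7] and Zamir and Feder [8].

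For IID sources, the minimax redundancy is of order $\log^2T$ on exponential envelope classes. On power-law classes with exponent $\alpha$, it is $T^{1/\alpha}$ up to logarithms [9], [10]. No universal redundancy rate exists for general ergodic sources [11]. We know of no earlier determination of the redundancy exponent for this control loop under an unknown noise law.

Several of our tools are borrowed. Lower bounds through parameter estimation follow Rissanen [12], and upper bounds through finite mixtures follow Yang and Barron [13]. Consistent estimation in uniform noise is known to attain accuracy $1/n$ [14]. Sums like $d$ occur in the slow entropy of parabolic flows [15]. The sensitivity of entropy rates to a random initial state is studied in [16]. Our coupling lemma plays the role of a strong approximation theorem [17]. Its proof combines the noisy dyadic sums of [18] with moment matching for Gaussian mixtures [19].

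### B. Our contributions

Section III proves two lower bounds, both for sufficiently large $\sigma$. They use finitely supported noise with the prescribed covariance, and they apply to all causal coders. Section IV constructs a universal coder for every plant and every $\sigma$. It attains the first lower bound up to logarithms when all poles lie on the unit circle, and it attains the second to first order. We make no claim of computational efficiency.

### C. Notation

Logarithms are base two. We write $H$ for entropy, $h$ for differential entropy, and $D_{\rm KL}$ for relative entropy. For a sequence, $q^t=(q_0,\dots,q_t)$. Unmarked norms are Euclidean, and $Q$ rounds each coordinate to the nearest integer. A vector $w$ is $\sigma$-subgaussian if $\mathbb E e^{c^\top w}\le e^{\sigma^2\|c\|^2/2}$ for all $c$. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on the plant, the quantizer design, and $\sigma$. They do not depend on the horizon, the block length, or the noise law.

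## II. System model and problem formulation

The plant is $x_{t+1}=Ax_t+Bu_t+w_t$ in $\mathbb R^m$, with $x_0\sim\mathcal N(0,X_0)$ and $X_0\succeq0$. The $w_t$ are IID with law $\mu\in\mathcal W_\sigma$, the set of zero-mean $\sigma$-subgaussian laws with covariance $W\succ0$. The shared dither $\delta_t$ is IID uniform on $[-\frac12,\frac12)^m$. The initial state, noise, and dither are independent.

We use the quantizer of [1], [2]. With $\bar x_0=0$ and $e_t=x_t-\bar x_t$, it is
$$
q_t=Q(Ce_t+\delta_t),\qquad z_t=q_t-\delta_t,\qquad \bar x_{t+1}=A\bar x_t+Bu_t+Lz_t .
$$
The control $u_t$ is a linear function of $\bar x_t$ and $z_t$. The matrices $C,L\in\mathbb R^{m\times m}$ are designed for a target quadratic cost. The only property of the design that we use is that $R=A-LC$ has spectral radius below one [1, Prop. II.1].

A *coder* $P$ is a sequence of probability mass functions $P_t(\cdot\mid q^{t-1},\delta^t)$ on $\mathbb Z^m$. Its redundancy and the minimax redundancy are
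$$
E_T(P,\mu)=\sum_{t=0}^{T-1}\Big(\mathbb E[-\log P_t(q_t\mid q^{t-1},\delta^t)]-H(q_t\mid q^{t-1},\delta^t)\Big),
$$
$$
\mathcal E_T=\inf_P\sup_{\mu\in\mathcal W_\sigma}E_T(P,\mu).
$$
By Kraft's inequality, lower bounds for coders also hold for prefix codes. Conversely, rounding $-\log P_t$ upward gives a zero-delay prefix code at a cost of at most one bit per step. As in [9], [10], this rounding is not counted as redundancy.

We first remove the feedback. Let $s_0=x_0$ and $s_{t+1}=As_t+w_t$ be the uncontrolled state. Let $p_0=0$ and $p_{t+1}=Ap_t+Lz_t$. Put $y_t=z_t+Cp_t$ and $y=y^{T-1}$. Call a density on $\mathbb R^{mT}$ *admissible* if it is the density of $a+v$, where $a$ is any random vector and $v$ is independent and uniform on the centered unit cube.

**Proposition II.1.** We have $y_t=Cs_t+v_t$, where the $v_t$ are IID uniform on the centered unit cube and independent of the initial state and noise. Let $f_\mu$ be the density of $y$. Every coder defines a density $g$, not depending on $\mu$, such that
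$$
E_T(P,\mu)=D_{\rm KL}(f_\mu\|g). \tag{1}
$$
Every admissible density arises from a coder.

*Proof.* Put $v_t=z_t-Ce_t$. Given the initial state, all the noise, and $\delta^{t-1}$, the vector $e_t$ is fixed, so $v_t$ is uniform. Moreover,
$$
e_{t+1}=Ae_t+w_t-Lz_t=Re_t+w_t-Lv_t. \tag{2}
$$
Hence $s_t=e_t+p_t$, which gives the formula for $y_t$.

The map $(q_t,\delta_t)\mapsto z_t$ is a bijection carrying counting measure times Lebesgue measure to Lebesgue measure. The map $z^{T-1}\mapsto y$ is triangular with unit diagonal. Thus $g=\prod_tP_t$ is a density for $y$. The density $f_\mu$ is the same product formed from the true conditional laws, and (1) follows.

Under an admissible density, $y_t$ modulo $\mathbb Z^m$ is uniform given $y^{t-1}$. Hence so is $\delta_t$. The conditional laws of the $q_t$ under this density therefore define the required coder. ∎

The loop is thus a linear system driven by $w$ and $v$. In particular, its quadratic cost is the same for every $\mu\in\mathcal W_\sigma$.

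Split $\mathbb R^m$ into the invariant subspaces $V^s,V^c,V^u$ for eigenvalues of $A$ inside, on, and outside the unit circle. Write $x=x^s+x^c+x^u$ accordingly. Let $k_1,k_2,\dots$ be the sizes of the complex Jordan blocks on the circle. Counting eigenvalues with multiplicity, define
$$
d=\sum_i\frac{k_i(k_i+1)}2,\qquad \bar d=d+\dim V^s+\dim V^u,\qquad \eta=\sum_{|\lambda|>1}\log|\lambda| .
$$

On $V^c$ we have $A=Ue^N$, where $U$ and $N$ are real and commute, all integer powers of $U$ are bounded, and $N$ is nilpotent with block sizes $k_i$. Fix a Jordan basis for $N$. A basis vector has *height* $i$ if it is annihilated by $N^i$ but not by $N^{i-1}$.

For an integer $n\ge1$, let $\Lambda x$ be the coordinate vector of $x\in V^c$, with each coordinate of height $i$ multiplied by $n^i$. The product of these factors is $n^d$, and
$$
\|\Lambda x\|\asymp\max_{0\le p<m}n^{p+1}\|N^px\|. \tag{3}
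$$
Since $U$ commutes with $N$, and $\|\Lambda N\Lambda^{-1}\|\le1/n$, it follows that
$$
\|\Lambda^{-1}\|\lesssim 1/n,\qquad \|\Lambda A^j\Lambda^{-1}\|\lesssim1\quad\text{for }|j|\le2n. \tag{4}
$$

## III. Lower bounds for coding the quantizer outputs

Redundancy is large when the outputs reveal much about $\mu$. We construct noise that can be decoded exactly, apart from one small perturbation about every $n$ steps. Between perturbations, the sharp edges of the uniform noise locate the state very accurately. Each perturbation can then be identified among order $n^d$ possibilities. There are about $T/n$ perturbations, and the choice $n^d\asymp T/n$ gives the exponent.

The first lemma supplies the decodable noise. Its hypothesis $C\ne0$ holds whenever $d\ge1$ or $\eta>0$, because $R$ is stable.

**Lemma III.1.** Suppose $C\neq0$. There are a finite set $\mathcal B$, a point $b_*\notin\mathcal B$, and constants $\pi_0\in(0,1)$, $\sigma_0$, $\kappa$ with the following properties.

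1. For every $\pi\in(0,\pi_0]$ and every law $\nu$ on the unit ball, there is a law $\mu_{\pi,\nu}\in\mathcal W_{\sigma_0}$ under which $w=b+\xi$. With probability $\pi$, $b=b_*$ and $\xi\sim\nu$. Otherwise $b\in\mathcal B$ and $\xi=0$.
2. Call time $t$ *marked* if $b_t=b_*$. Let $\hat x_0=Q(x_0)$, $\tilde s_0=x_0-\hat x_0$, and $\tilde s_{t+1}=A\tilde s_t+\xi_t$. From $(\hat x_0,y^t)$, a rule not depending on $(\pi,\nu)$ recovers the marks before time $t$, the vector $\tilde y_t=C\tilde s_t+v_t$, and an estimate $\hat s_t$ with $\|\hat s_t-\tilde s_t\|\le\kappa$.

*Proof.* For any decomposition $w_i=b_i+\xi_i$ with $\|\xi_i\|\le1$, put
$$
\hat e_t=R^t\hat x_0+\sum_{i<t}R^{t-1-i}b_i .
$$
By (2) and the stability of $R$, we have $\|e_t-\hat e_t\|\le\kappa$ for a constant $\kappa$ that does not depend on the $b_i$.

Choose $F$ with $FF^\top=W$ such that $CF$ is injective on $\{-1,0,1\}^m$. The matrix $W^{1/2}O$ works for almost every orthogonal $O$. Let $\mathcal B=MF\{-1,0,1\}^m$. Choose $M>1$ and $b_*$ so that distinct points of $\mathcal B\cup\{b_*\}$ have images under $C$ more than $2(\|C\|\kappa+\sqrt m)$ apart.

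Give the coordinates of $\{-1,0,1\}^m$ independent laws with mass $1/(2M^2)$ at each of $\pm1$. The resulting law on $\mathcal B$ has positive weights, mean zero, and covariance $W$. The monomials of degree at most two are linearly independent on $\mathcal B$, so a small change of the weights can produce any sufficiently small change of these moments. Mixing in the law of $b_*+\xi$ with weight $\pi$ changes the moments by $O(\pi)$, uniformly in $\nu$. For small $\pi$ we can therefore compensate exactly. The resulting laws have mean zero and uniformly bounded support, which proves part 1.

For part 2, note that $\|z_t-C\hat e_t\|\le\|C\|\kappa+\sqrt m$. Given $b^{t-2}$, this determines $b_{t-1}$. By induction, the observer knows $b^{t-1}$ and $\hat e_t$. It therefore knows $s_t=p_t+e_t$ to within $\kappa$. It also knows $s_t-\tilde s_t=A^t\hat x_0+\sum_{i<t}A^{t-1-i}b_i$ exactly. Subtraction gives $\tilde y_t$ and $\hat s_t$. ∎

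The next lemma shows how accurately an unmarked window locates the state.

**Lemma III.2.** Suppose $d\ge1$. There is a constant $K$ such that, for all large $n$, the following holds with probability at least $3/4$ over $v_0,\dots,v_n$. Every $\Delta\in\mathbb R^m$ satisfying
$$
\|A^j\Delta\|\le2\kappa,\qquad \|v_j+CA^j\Delta\|_\infty\le\tfrac12\qquad(0\le j\le n) \tag{5}
$$
has $\|\Lambda\Delta^c\|\le K$.

*Proof.* The pair $(A,C)$ is observable on $V^c$. Otherwise $R$ would agree with $A$ on a nonzero invariant subspace of $V^c$, contradicting stability. Thus
$$
\max_{0\le i<m}\|CA^ix\|_\infty\gtrsim\|x\|\qquad(x\in V^c). \tag{6}
$$

Take $x\in V^c$ with $\|\Lambda x\|=1$. By (3), the vector polynomial $\tau\mapsto ne^{\tau nN}x$ has degree below $m$, and its largest coefficient has norm $\asymp1$. By equivalence of norms on polynomials, its maximum norm on $[1/3,2/3]$ is $\gtrsim1$ and its derivative there is bounded. Hence $\|A^jx\|\gtrsim1/n$ for $\gtrsim n$ consecutive indices $j\in[n/3,2n/3]$.

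By (6), there is a constant $c>0$ such that, for at least $cn$ indices $j\in[n/3,2n/3]$, some coordinate of $CA^jx$ has magnitude at least $c/n$. Select one such coordinate for each of these indices. By (4), there is a constant $\varepsilon>0$ such that each selected coordinate keeps its sign, and has magnitude at least $c/(2n)$, when $\Lambda x$ is moved by at most $\varepsilon$.

Fix an $\varepsilon$-net of the unit sphere in the coordinates $\Lambda x$. Its size does not depend on $n$. Call a net point *blocked* if, for some selected index $j$, the selected coordinate of $v_j$ lies within $cK/(4n)$ of the endpoint $\pm\frac12$ with the corresponding sign. A net point fails to be blocked with probability at most
$$
\big(1-cK/(4n)\big)^{cn}\le e^{-c^2K/4}.
$$
Choose $K$ so that all net points are blocked with probability at least $3/4$.

On this event, suppose that (5) holds and $\|\Lambda\Delta^c\|>K$. Approximate the direction of $\Lambda\Delta^c$ by a net point. Then, for some $j\in[n/3,2n/3]$,
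$$
\|v_j+CA^j\Delta^c\|_\infty\ge\tfrac12+cK/(4n).
$$
The first condition in (5), at $j=0$ and $j=n$, makes $A^j\Delta^s$ and $A^j\Delta^u$ exponentially small in $n$ throughout the middle third. For large $n$ this contradicts the second condition. ∎

**Theorem III.3.** Suppose $d\ge1$ and $\sigma\ge\sigma_0$. For every $X_0\succeq0$ and all large $T$,
$$
\mathcal E_T\gtrsim T^{d/(d+1)}.
$$

*Proof.* Let $n=\lfloor T^{1/(d+1)}\rfloor$. By (4), we may fix a constant $K'>K(1+\|\Lambda A^{n+1}\Lambda^{-1}\|)$ valid for all $n$. Consider the points $\xi$ of the unit ball of $V^c$ for which all coordinates of $\Lambda\xi$ are multiples of $K'$. For large $n$ there are $\asymp n^d$ of them. Form $J\asymp n^d$ disjoint pairs of these points.

Let $\theta$ be uniform on $\{0,1\}^J$, and let $\theta_i$ select one point of pair $i$. Let $\nu_\theta$ be uniform on the selected points. We use the noise law $\mu_{1/n,\nu_\theta}$.

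Consider an observer who knows $(\hat x_0,y)$. Call a vector $s'$ *consistent at $t_0$* if
$$
\|A^js'-\hat s_{t_0+j}\|\le\kappa,\qquad \|\tilde y_{t_0+j}-CA^js'\|_\infty\le\tfrac12\qquad(0\le j\le n).
$$
Suppose $n\le t\le T-n-2$ and $t$ is the only marked time in $[t-n,t+n]$. Then $\tilde s_{t-n}$ is consistent at $t-n$, $\tilde s_{t+1}$ is consistent at $t+1$, and
$$
\xi_t=\tilde s_{t+1}-A^{n+1}\tilde s_{t-n}.
$$
The observer lists those of the $2J$ points that equal $s''-A^{n+1}s'$ for some $s'$ consistent at $t-n$ and some $s''$ consistent at $t+1$. This list always contains $\xi_t$. When it has only one entry, the observer learns the corresponding bit $\theta_i$ without error.

The true state minus a consistent vector satisfies (5) in the corresponding window. If the event of Lemma III.2 holds in both windows, every listed point $\xi'$ therefore has $\|\Lambda(\xi'-\xi_t)\|<K'$, and so $\xi'=\xi_t$. Given the noise sequence, this happens with probability at least $1/2$.

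Divide time into blocks of length $4n$. For large $n$, the probability that a block contains exactly one mark, and that the mark lies in its second quarter, is $(1-1/n)^{4n-1}\ge e^{-5}$. Both windows then lie inside the block. The perturbation belongs to pair $i$ with probability $1/J$. Thus each block contains an event of probability at least $e^{-5}/(2J)$ on which $\theta_i$ is revealed. Given $\theta$, these events are independent across blocks.

There are $\lfloor T/(4n)\rfloor\gtrsim J$ blocks. Hence each $\theta_i$ is revealed with probability at least a constant $c'>0$, and $H(\theta_i\mid\hat x_0,y)\le1-c'$. Consequently,
$$
I(\theta;y)\ge I(\theta;\hat x_0,y)-H(\hat x_0)\ge c'J-O(1).
$$
For every density $g$, the average of (1) over $\theta$ is at least $I(\theta;y)$. This proves the theorem. ∎

When $X_0=0$, (2) shows that all the laws in this proof keep $q_t$ in one finite set, independent of $T$. The lower bound therefore cannot be removed by a sharper tail estimate.

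Poles outside the unit circle can prevent universal coding altogether.

**Theorem III.4.** Suppose $\eta>0$, $X_0=0$, and $\sigma\ge\sigma_0$. For every coder $P$ there is a finitely supported $\mu\in\mathcal W_\sigma$ with
$$
\liminf_{T\to\infty}E_T(P,\mu)/T\ge\eta.
$$
Moreover, $\liminf_T\mathcal E_T/T\ge\eta$.

*Proof.* Let $\theta$ be uniform on the unit ball of $V^u$. Use Lemma III.1 with $\pi=\pi_0$ and with $\nu$ the point mass at $\theta$. Write $f_\theta$ for the density of $y$, and let $\epsilon_i$ be the indicator that time $i$ is marked. Then $\tilde s_t=M_t\theta$, where $M_t=\sum_{i<t}\epsilon_iA^{t-1-i}$ acts on $V^u$, and
$$
\det M_t=\prod_{|\lambda|>1}\Big(\lambda^{t-1}\sum_{i<t}\epsilon_i\lambda^{-i}\Big).
$$

Each series $\sum_i\epsilon_i\lambda^{-i}$ is almost surely nonzero. To see this, choose $l$ with $|\lambda|^l>2$, and condition on the $\epsilon_i$ whose index is not a multiple of $l$. The series is an injective function of the remaining bits, so its law has no atoms. Therefore $t^{-1}\log|\det M_t|\to\eta$ almost surely.

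The data determine the set $\Theta_T(y)=\{\theta':\|M_{T-1}\theta'-\hat s_{T-1}\|\le\kappa\}$, which contains $\theta$. Its prior probability $\omega_T(y)$ is $O(1/|\det M_{T-1}|)$. For any $\varepsilon>0$, we thus have $\omega_T\le2^{-T(\eta-\varepsilon)}$ for all large $T$, almost surely.

Let $g_T$ be any sequence of densities. Integrating first over $\theta\in\Theta_T(y)$ and then over $y$ gives
$$
\mathbb P\big[f_\theta(y)\le2^{T(\eta-2\varepsilon)}g_T(y),\ \ \omega_T(y)\le2^{-T(\eta-\varepsilon)}\big]\le2^{-\varepsilon T}.
$$
By the Borel–Cantelli lemma, $\liminf_TT^{-1}\log(f_\theta/g_T)\ge\eta$ almost surely. The negative part of a log-likelihood ratio has expectation at most $\log e$. Fubini's theorem and Fatou's lemma now give $\liminf_TT^{-1}D_{\rm KL}(f_\theta\|g_T)\ge\eta$ for almost every $\theta$.

For the first claim, take the densities of $P$. For the second, take a nearly minimax coder for each $T$. ∎

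## IV. A universal coder

**Theorem IV.1.** For every plant and every $\sigma$, there is a coder $P$, not depending on the horizon, such that for all $T\ge2$,
$$
\sup_{\mu\in\mathcal W_\sigma}E_T(P,\mu)\le \eta T\cdot\mathbf 1\{X_0\text{ is singular}\}+O\big(T^{\bar d/(\bar d+1)}(\log T)^{2m+1}\big).
$$

The coder mixes over finitely many noise laws and over corrections to their trajectories. The next lemma bounds the cost of the corrections. Write $f_a$ for the admissible density of $a+v$.

**Lemma IV.2.** Let $a,a',c$ be jointly distributed in $\mathbb R^{mT}$, with $a$ and $a'$ square integrable. Suppose $c$ takes values in a countable set with lengths $\ell$ satisfying Kraft's inequality. Put
$$
\Gamma=\mathbb E\,\ell(c)+\big(1+\mathbb E\|a-a'-c\|_1\big)\log(2mT+1).
$$
Then $|h(f_a)-h(f_{a'})|\le\Gamma$. For every admissible $g'$ there is an admissible $g$, depending only on $g'$ and $\ell$, with
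$$
D_{\rm KL}(f_a\|g)\le D_{\rm KL}(f_{a'}\|g')+2\Gamma.
$$

*Proof.* Take an independent uniform dither $\delta$, and set
$$
Y=Q(a+\delta)-\delta,\qquad Y'=Q(a'+c+\delta)-\delta-c.
$$
Then $Y\sim f_a$, $Y'\sim f_{a'}$, and $Y=Y'+c+k$ for an integer vector $k$. Dithered rounding is monotone and unbiased in each coordinate, so $\mathbb E\|k\|_1=\mathbb E\|a-a'-c\|_1$.

Describe $k$ by a list of signed unit vectors followed by a stop symbol. This gives lengths $\ell'(k)=(1+\|k\|_1)\log(2mT+1)$ satisfying Kraft's inequality. Hence $H(c,k)\le\Gamma$. Since $h(Y\mid c,k)=h(Y'\mid c,k)$, the entropy bound follows.

Let $g$ be the normalization of $\sum_{c,k}2^{-\ell(c)-\ell'(k)}g'(\cdot-c-k)$. It is admissible, and
$$
\mathbb E[-\log g(Y)]\le\Gamma+\mathbb E[-\log g'(Y')].
$$
Subtracting $h(Y)\ge h(Y')-\Gamma$ completes the proof. ∎

Rounding the noise to a grid would produce errors that accumulate like a random walk. The following lemma, proved in Appendix A, reduces the accumulation to a logarithmic factor.

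**Lemma IV.3.** Let $n$ be a power of two with $2\le n\le T$. There is a finite set $\mathcal F$ of laws, supported in a ball of radius $O(\sqrt{\log T})$, with
$$
\log|\mathcal F|\lesssim n^{\bar d}(\log T)^{2m+1}
$$
and the following property. For every $\mu\in\mathcal W_\sigma$ there are $\mu'\in\mathcal F$ and a coupling of $w^{n-1}\sim\mu^{\otimes n}$ with $w'^{\,n-1}\sim\mu'^{\otimes n}$ such that $\Delta_i=w_i-w_i'$ satisfies
$$
\mathbb E\|\Delta_i\|\lesssim\frac1n\quad(i<n),\qquad \mathbb E\Big\|\sum_{i<t}A^{t-1-i}\Delta_i^c\Big\|\lesssim\frac{\log T}n\quad(t\le n). \tag{7}
$$

*Proof of Theorem IV.1.* It suffices to construct an admissible density for each large $T$. Indeed, we can extend the underlying vectors $a$ by zeros and mix over $T$ with weights proportional to $1/(T(T+1))$. This gives a single coder at an additional cost of $O(\log T)$.

*Case 1: $X_0\succ0$.* Take a power of two $n\asymp T^{1/(\bar d+1)}$. Apply the coupling of Lemma IV.3 independently in consecutive blocks of length $n$, and independently of $x_0$. Define
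$$
\zeta=\sum_{i<T}A^{-1-i}\Delta_i^u,\qquad s_0'=x_0+\zeta,\qquad s'_{t+1}=As_t'+w_t',
$$
where negative powers of $A$ act on $V^u$. Then
$$
s_t-s_t'=\sum_{i<t}A^{t-1-i}\Delta_i^s-\sum_{t\le i<T}A^{t-1-i}\Delta_i^u+r_t,\qquad r_t=\sum_{i<t}A^{t-1-i}\Delta_i^c .
$$
The first two sums have geometrically decaying coefficients, so their expected norms are $O(1/n)$.

At each block start $t_0$, round the coordinates of $r_{t_0}$ in $V^c$ to multiples of $T^{-m}$, obtaining $\hat r_{t_0}$. Since $\mathbb E\|r_{t_0}\|\lesssim T^m$, an Elias code [20] describes $\hat r_{t_0}$ with expected length $O(\log T)$. Within the block, let $c_t=CA^{t-t_0}\hat r_{t_0}$. The propagated rounding error is $O(n^{m-1}T^{-m})=O(1/n)$. By (7),
$$
\mathbb E\|Cs_t-Cs_t'-c_t\|_1\lesssim(\log T)/n.
$$
Thus Lemma IV.2 applies to $a=(Cs_t)_{t<T}$ and $a'=(Cs'_t)_{t<T}$ with $\Gamma\lesssim(T/n)\log^2T$. The length function does not depend on $\mu$.

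Let $g'$ be the uniform mixture of the $f_{\mu'}$ over $\mu'\in\mathcal F$. Given $(w,w')$, the initial state $s_0'$ has law $\mathcal N(\zeta,X_0)$. Replacing this law by $\mathcal N(0,X_0)$ turns $f_{a'}$ into $f_{\mu'}$. By data processing,
$$
D_{\rm KL}(f_{a'}\|g')\le\log|\mathcal F|+\tfrac{\log e}2\,\mathbb E[\zeta^\top X_0^{-1}\zeta]\le\log|\mathcal F|+O(\log T).
$$
The last step uses $\mathbb E\|\Delta_i\|^2\lesssim\log T$. Lemma IV.2 now gives one admissible density whose redundancy, for every $\mu$, is
$$
O\big(n^{\bar d}(\log T)^{2m+1}+(T/n)\log^2T\big).
$$
This is the required bound.

*Case 2: $X_0$ singular.* Let $\chi\sim\mathcal N(0,I)$ be independent, and put $G\chi=(CA^t\chi)_{t<T}$. Then $y^+=y+G\chi$ has the output law for initial covariance $X_0+I$. Let $g^+$ be the density from Case 1 for that covariance. The density $g(\cdot)=\mathbb E\,g^+(\cdot+G\chi)$ is admissible, and Jensen's inequality gives
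$$
\mathbb E[-\log g(y)]\le\mathbb E[-\log g^+(y^+)].
$$
It remains to show that $h(y^+)-h(y)\le\eta T+O(\log T)$.

Define $\hat\chi$ by rounding the coordinates of $\chi^s$, $\chi^c$, and $A^T\chi^u$, in fixed bases of their subspaces, to multiples of $T^{-m}$. Then $\|A^t(\chi-\hat\chi)\|\lesssim1/T$ for all $t<T$.

The covariance of $A^T\chi^u$ on $V^u$ is bounded below by a constant multiple of the identity, and its determinant is $\asymp2^{2\eta T}$. The Gaussian maximum entropy bound, applied after adding uniform noise on a grid cell, gives $H(\hat\chi)\le\eta T+O(\log T)$.

Now apply the entropy bound of Lemma IV.2 with $a'=(Cs_t)_{t<T}$, $a=a'+G\chi$, and $c=G\hat\chi$, using the ideal lengths of $c$. Since $\mathbb E\|a-a'-c\|_1=O(1)$, the claim follows. ∎

**Corollary IV.4.** Let $\sigma\ge\sigma_0$ in parts 1 and 2.

1. If every eigenvalue of $A$ lies on the unit circle, then for every $X_0\succeq0$ and all large $T$,
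$$
T^{d/(d+1)}\lesssim\mathcal E_T\lesssim T^{d/(d+1)}(\log T)^{2m+1}.
$$
2. If $\eta>0$ and $X_0=0$, then $\mathcal E_T/T\to\eta$.
3. If $X_0\succ0$, then $\mathcal E_T/T\to0$.

*Proof.* In part 1, $\bar d=d$ and $\eta=0$. Combine Theorems III.3, III.4, and IV.1. ∎

## V. Examples

Assume $\sigma\ge\sigma_0$. The exponent in Corollary IV.4 does not depend on the target control cost, although $\sigma_0$ and the constants may.

| Plant | Jordan block sizes | $d$ | $\mathcal E_T$, up to logarithms |
|---|---|---|---|
| Integrator | 1 | 1 | $T^{1/2}$ |
| Undamped oscillator | 1, 1 | 2 | $T^{2/3}$ |
| Double integrator | 2 | 3 | $T^{3/4}$ |
| Point mass in three dimensions | 2, 2, 2 | 9 | $T^{9/10}$ |

The first three plants have $m\le2$. For these, [1] gives an exponential envelope, whose IID redundancy is only of order $\log^2T$. In contrast, guaranteeing a redundancy of $\varepsilon$ bits per step against the conditional entropy requires a horizon of order at least $\varepsilon^{-(d+1)}$.

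The inverted pendulum simulated in [1] has a simple eigenvalue at one, three eigenvalues off the unit circle, and $X_0\succ0$. Thus $d=1$ and $\bar d=4$. Its minimax redundancy lies between $T^{1/2}$ and $T^{4/5}$, up to logarithms.

## VI. Conclusions

With a nonsingular initial covariance, the approach of [1] can be extended to attain the entropy given the dither and the past, uniformly over $\mathcal W_\sigma$. For large $\sigma$, poles on the unit circle force the convergence to be slow. With a known initial state, the worst-case loss per step is $\eta$, which is also the minimum data rate for stabilization [21]. When $\eta>1$, this loss exceeds the entire cost of rounding codeword lengths.

Our lower bounds use unknown non-Gaussian noise and the conditional entropy as the target. They do not contradict the conjecture in [1], which concerns the marginal entropy under Gaussian noise. We have not determined the exact sublinear exponent for plants that have poles off the unit circle.

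## Appendix A: Proof of Lemma IV.3

*Step 1: a finite set of laws.* Tile $\mathbb R^m$ by parallelepipeds, called cells. Their sides are $1/n$ along fixed bases of $V^s$ and $V^u$, and $n^{-i}$ along each basis vector of $V^c$ with height $i$. Each cell has diameter $O(1/n)$ and volume $\asymp n^{-\bar d}$.

Choose $\rho\asymp\sqrt{\log T}$ so that $\mathbb E[\|w\|\mathbf 1\{\|w\|>\rho\}]\le T^{-m-1}$ throughout $\mathcal W_\sigma$. Let $\mu_1$ be the law of $w\mathbf 1\{\|w\|\le\rho\}$. It charges $O(\rho^mn^{\bar d})$ cells.

Let $k=2\log n$. By Carathéodory's theorem, the restriction of $\mu_1$ to a cell can be replaced by at most $(k+1)^m$ atoms in the closed cell, preserving its mass and all moments of degree at most $k$. Call the resulting law $\mu_2$.

Finally, round the atom locations and weights to multiples of $T^{-p}$, keeping total mass one. For a large enough constant integer $p$, the resulting law $\mu'$ can be coupled with $\mu_2$ at expected distance $O(T^{-m-1})$. Each atom takes $O(\log T)$ bits to specify. The set $\mathcal F$ of possible results therefore satisfies
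$$
\log|\mathcal F|\lesssim\rho^mn^{\bar d}(k+1)^m\log T\lesssim n^{\bar d}(\log T)^{2m+1}.
$$
Truncation and rounding contribute $O(n^mT^{-m-1})=O(1/n)$ to (7). It therefore suffices to prove (7) for $\mu_1$ and $\mu_2$ and to compose the couplings.

*Step 2: moment matching.* Let $\xi,\xi'$ be random vectors of norm at most $1/2$, with equal moments up to degree $k\ge1$. Let $f,f'$ be their densities after adding standard Gaussian noise with density $\varphi$. We have
$$
\int\frac{\varphi(x-a)\varphi(x-b)}{\varphi(x)}\,dx=e^{a^\top b}.
$$
The Cauchy–Schwarz inequality and the power series of the exponential give
$$
\|f-f'\|_1^2\le\int\frac{(f-f')^2}{\varphi}=\sum_{j>k}\frac{\|\mathbb E\xi^{\otimes j}-\mathbb E\xi'^{\otimes j}\|^2}{j!}\le\sum_{j>k}\frac{4^{1-j}}{j!}\le4^{-k}. \tag{8}
$$

*Step 3: the coupling.* Draw the same IID cell labels for both sequences, and condition on them. This already gives $\|\Delta_i\|\lesssim1/n$. Let $o_i$ be a corner of the cell drawn at time $i$, and put
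$$
\psi_i=\Lambda A^{-i}(w_i-o_i)^c .
$$
Define $\psi_i'$ in the same way from $w_i'$. By (4), these vectors have norm at most a constant $\beta$. Within each sequence they are independent, and $\psi_i$ and $\psi_i'$ have equal moments up to degree $k$.

Each index belongs to $l=1+\log n$ dyadic subintervals of $\{0,\dots,n-1\}$. For each dyadic interval $I$, set
$$
S_I=\sum_{i\in I}\psi_i+Z_I,
$$
where the $Z_I$ are independent centered Gaussian vectors with covariance $4\beta^2l$ times the identity. Define $S_I'$ and $Z_I'$ likewise.

Replace the $\psi_i$ by the $\psi_i'$ one at a time. Each $\psi_i$ shifts the whole array $(S_I)_I$ by a vector of norm at most $\beta\sqrt l$, which is half the standard deviation of the noise. By (8), each replacement changes the law of the array by at most $2^{-k}$ in total variation. The two arrays can therefore be coupled to agree except with probability $n2^{-k}=1/n$. Extend this coupling to $(w,Z)$ and $(w',Z')$ through their conditional laws given the arrays.

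A prefix $\{0,\dots,t-1\}$ is a disjoint union of at most $l$ dyadic intervals. When the arrays agree, $\sum_{i<t}(\psi_i-\psi_i')$ equals the sum of $Z_I'-Z_I$ over these intervals. Otherwise its norm is at most $2\beta n$. Hence
$$
\mathbb E\Big\|\sum_{i<t}(\psi_i-\psi'_i)\Big\|\le4\beta\sqrt m\,l+2\beta\lesssim\log T .
$$
Finally,
$$
\sum_{i<t}A^{t-1-i}\Delta_i^c=\Lambda^{-1}\big(\Lambda A^{t-1}\Lambda^{-1}\big)\sum_{i<t}(\psi_i-\psi_i'),
$$
and (4) yields the second bound in (7). ∎
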